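\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\Pb{{\bf P}}
\def\Eb{{\bf E}}
\def\done{\hfill$\Box$\medskip}

\begin{document}
\title{Sup-functionals of weighted empirical processes\\ with a prescribed location of the maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a weighted Kolmogorov--Smirnov test rejects a true hypothesis, it does so at a random place, the point at which its supremum is attained. The inverse problem of finding the weight from the distribution of this point is solved. Let $B$ be a Brownian bridge, and associate with a weight $q$ the law of the maximizer of $|B|/q$ on the event that the maximum exceeds one. We show that this map is a bijection from the lower semicontinuous functions $q:(0,1)\to(0,\infty]$ that dominate $|B|$ with positive probability onto the measures on $(0,1)$ of mass less than one. No monotonicity or smoothness is assumed. For masses up to $1/4$, the weight equals the Fernique--Talagrand integral of the measure at every point, up to absolute constants. If the measure has a regular density near an end-point, this density is asymptotically an explicit multiple of the integrand in the Erd\H{o}s--Feller--Kolmogorov--Petrovski test. The corresponding goodness-of-fit tests have the prescribed law of false alarms in the limit, and we give a necessary and sufficient condition on this law for them to attain Ingster's detection boundary for sparse normal mixtures. One-sided versions hold for masses below $1/2$. The bijection and the pointwise formula extend to a class of rough Gaussian fields.
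\end{abstract}

\section{Introduction}

The weight in a sup-norm goodness-of-fit statistic decides which part of the distribution is watched most closely. With the standard deviation as the weight, one obtains the higher criticism statistic of Donoho and Jin \cite{DJ}, whose null distribution is produced by the extreme tails. Stepanova and Pavlenko \cite{SP} showed that its limit law does not even depend on the range $(0,\alpha_0)$ of significance levels chosen by the user. In order to move the maximum into the interior, they proposed weights from the \textit{Erd\H{o}s--Feller--Kolmogorov--Petrovski (EFKP) upper class}, for which a limit theorem of Cs\"{o}rg\H{o}, Cs\"{o}rg\H{o}, Horv\'{a}th, and Mason \cite{CsCsHM} is available.

Their proposal leads to a general question. To what extent can the location of the maximum be controlled by the weight, and which weight gives a specified location?

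In this paper, we show that the control is complete. At a fixed level, every distribution of the place of a false rejection is produced by exactly one weight. The upper functions of a Brownian bridge, which are usually described by an integral test under a monotonicity assumption, are thus parametrized by measures. The correspondence is also explicit up to constants. If $\nu$ is the law of the maximizer on the event of rejection, and the level is at most $1/4$, then
\begin{equation}\label{intro}
q(u)\asymp\int_0^{\frac12\sqrt{u(1-u)}}\sqrt{\log\frac{e}{\nu([u-r^2,u+r^2])}}\;dr,\qquad 0<u<1,
\end{equation}
with absolute constants, however irregular $\nu$ or $q$ may be. Near the end-points, and for regular $\nu$, the correspondence is asymptotically exact, and the EFKP integrand turns out to be the density of false alarms.

Section 2 states the problem and discusses earlier work. Section 3 contains the main theorems. In Section 4, we return to the empirical process and determine all weights that attain the detection boundary of Ingster \cite{Ing}. Section 5 treats other Gaussian processes, and Section 6 describes how the weights can be computed. The proofs are in Section 7, followed by concluding remarks in Section 8.

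We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $x^+=\max(x,0)$, and $\sigma(u)=\sqrt{u(1-u)}$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that the ratio lies between two positive constants. Weak convergence of finite measures refers to bounded continuous test functions. We put $x/\infty=0$ for finite $x$, and $\log(e/0)=\infty$.

\section{Statement of the problem and motivation}

\subsection{Weights and their location laws}

Let $X_1,\ldots,X_n$ be iid with a continuous distribution function $F$, and consider $H_0:F=F_0$. Let $\mathbb U_n$ be the empirical distribution function of $F_0(X_1),\ldots,F_0(X_n)$, and put $\mathbb G_n(u)=\sqrt n(\mathbb U_n(u)-u)$. Under $H_0$, the limit of $\mathbb G_n$ is a Brownian bridge $B$. Two cases will be treated together:
\[
\begin{array}{llll}
\mbox{two-sided:}& Y_n=|\mathbb G_n|,& Y=|B|,& \kappa=1;\\
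\mbox{one-sided:}& Y_n=\mathbb G_n^+,& Y=B^+,& \kappa=1/2.
\end{array}
\]
The test statistic and its Gaussian counterpart are
\[
T_n(q)=\sup_{0<u<1}\frac{Y_n(u)}{q(u)},\qquad T(q)=\sup_{0<u<1}\frac{Y(u)}{q(u)}.
\]

\noindent\textbf{Definition 1}: A \textit{weight} is a lower semicontinuous function $q:(0,1)\to(0,\infty]$. It is an \textit{upper function} if
\[
\gamma(q):=\Pb(|B(u)|\le q(u)\mbox{ for all }u)>0.
\]

Lower semicontinuity is only a normalization, since passing to the lower semicontinuous envelope does not change $T(q)$. With this normalization, a large enough multiple of any EFKP upper-class function is an upper function. The value $+\infty$ allows the supremum to be restricted to a subset, such as the intervals considered in \cite{SP}. We absorb the critical value into $q$, so that the limiting test rejects when $T(q)>1$.

If $q$ is an upper function, then, almost surely on $\{T(q)>1\}$, the supremum is attained at exactly one point $\tau(q)\in(0,1)$ (Lemma 7.1).

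\medskip
\noindent\textbf{Definition 2}: The \textit{location law} of an upper function $q$ is the measure
\[
\nu_q(A)=\Pb(T(q)>1,\ \tau(q)\in A).
\]
Its total mass $\alpha=\Pb(T(q)>1)$ is the \textit{level} of $q$.

\medskip
Thus $\nu_q(A)$ is the part of the Type I error that is spent on $A$. By symmetry of $B$, and by looking at a single point,
\begin{equation}\label{gam}
\gamma(q)\ge1-\alpha/\kappa,\qquad q(u)\ge\gamma(q)\,\sigma(u).
\end{equation}
Our problem is to invert the map $q\mapsto\nu_q$.

\subsection{Motivation and earlier work}

In multiple testing, the maximizer is the significance level at which the excess of small $p$-values is most pronounced. It also serves as a threshold for feature selection \cite{DJ09}. Its null distribution has been studied for particular weights; see Ferger \cite{Ferger} for the weight $\sigma$. D\"{u}mbgen and Wellner \cite{DW} chose their additive penalty by trial, with a roughly even spread of the maximizer in view (Remark 2.4 in the preprint of March 2014). Local levels \cite{GLF} describe the marginal error at each order statistic, and do not partition the total error. The fair bands of Liebl and Reimherr \cite{LR} bound the error on the cells of a partition by the Kac--Rice formula, which requires differentiable paths.

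If the maximizer is replaced by the time of the \textit{first} crossing, one obtains the inverse first-passage problem \cite{Anulova,EJ}, which underlies error spending in sequential trials \cite{LD}. That problem has a direction of time. In ours, the weight at each point depends on the measure on both sides of it.

For finitely many points, our problem is the inversion of choice probabilities in econometrics \cite{HM,NT,GS}. The convex function in Section 6 and the set inclusion in Lemma 7.2 come from that literature; see also \cite{BGH}. A geometric relative is the Gauss image problem \cite{BLYZZ}.

The integral in (\ref{intro}) is that of the theory of majorizing measures, due to Fernique \cite{Fernique} and Talagrand \cite{Tal}. The use of the law of a maximizer in this theory goes back to Fernique. The theory compares an expected supremum with a supremum or an average of such integrals. Relation (\ref{intro}) holds separately at each point, and it is false for general Gaussian processes (Remark 5.1). Its form resembles the potential estimates of Kilpel\"{a}inen and Mal\'{y} \cite{KM} for nonlinear equations with measure data. We know of no earlier solution of the inverse problem for the Brownian bridge.

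\section{The weight with a prescribed location law}

\subsection{Existence and uniqueness}

Recall that $q_k$ \textit{$\Gamma$-converges} to $q$ if, for every $u$, we have $\liminf q_k(u_k)\ge q(u)$ for all sequences $u_k\to u$, and $q_k(u_k)\to q(u)$ for at least one of them.

\medskip
\noindent\textbf{Theorem 3.1.} \textit{Let $\nu$, $\nu'$, $\nu_k$ be Borel measures on $(0,1)$ of total mass less than $\kappa$.}
\begin{enumerate}
\item[(i)] \textit{There is exactly one upper function $q_\nu$ with location law $\nu$.}
\item[(ii)] \textit{If $\nu\le\nu'$, then $q_\nu\ge q_{\nu'}$ everywhere.}
\item[(iii)] \textit{If $\nu_k\to\nu$ weakly, then $q_{\nu_k}$ $\Gamma$-converges to $q_\nu$.}
\end{enumerate}

In the two-sided case every upper function has level less than one. Hence $q\mapsto\nu_q$ is a bijection between all upper functions and all measures of mass less than one. In the one-sided case the bound $1/2$ cannot be raised, as a point mass shows.

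The unconditional law of the maximizer can be prescribed as well.

\medskip
\noindent\textbf{Theorem 3.2.} \textit{For every probability measure $\mu$ on $(0,1)$ there is a weight $q$ such that $|B|/q$ almost surely attains a positive supremum at exactly one point, and this point has law $\mu$. The weight is unique up to a constant factor.}

\subsection{A pointwise formula}

For a measure $\nu$ of mass at most one, put
\[
I_\nu(u,\delta)=\int_0^{\delta}\sqrt{\log\frac{e}{\nu([u-r^2,u+r^2])}}\;dr,\qquad I_\nu(u)=I_\nu(u,\sigma(u)/2).
\]

\noindent\textbf{Theorem 3.3.} \textit{Let $q$ be an upper function and $\nu=\nu_q$. Then}
\begin{equation}\label{pw}
c\,I_\nu(u)\le q(u)\le C\,I_\nu(u)\qquad\mbox{\textit{for all }}0<u<1.
\end{equation}
\textit{Here $C$ is absolute, and $c>0$ depends only on a lower bound for $\gamma(q)$. In particular, both constants are absolute at levels $\alpha\le1/4$. Moreover, $q$ is finite and continuous on $(0,1)$ if and only if $I_\nu(u,\delta)\to0$ as $\delta\to0$, uniformly on compact subsets of $(0,1)$.}

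\medskip
\noindent\textit{Remark 3.1.} By (\ref{pw}), $q_\nu=\infty$ off the support of $\nu$. A measure carried by $(0,\alpha_0]$ therefore gives a statistic that uses only this range of significance levels. It distributes the limiting false alarms over the range exactly as specified.

\subsection{The EFKP integrand as a density}

For monotone weights, the EFKP test asks whether
\[
\int_0^1\frac{q(u)}{\sigma^3(u)}\exp\Big(-c\,\frac{q^2(u)}{\sigma^2(u)}\Big)du
\]
converges; see Section 3 of \cite{CsCsHM}. The next theorem identifies the integrand for $c=1/2$. A symmetric statement holds at the end-point one.

\medskip
\noindent\textbf{Theorem 3.4.} \textit{Let $q$ be an upper function of level $\alpha$. Suppose that, on some interval $(0,u_0)$, one of the following holds:}
\begin{enumerate}
\item[(a)] \textit{$\nu_q$ has a positive density $p$, and $\log p$ is a Lipschitz function of $\log u$;}
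\item[(b)] \textit{$q$ is finite and continuously differentiable, and $u\,(\log(q/\sigma))'(u)\to0$ as $u\to0$.}
\end{enumerate}
\textit{Then $\nu_q$ has a density $p$ near zero, and}
\begin{equation}\label{efkp}
p(u)\sim\kappa(1-\alpha)\,\frac{q(u)}{\sigma^3(u)}\,\varphi\Big(\frac{q(u)}{\sigma(u)}\Big),\qquad u\to0.
\end{equation}

Case (b) is a counterpart of Strassen's approximation of first-passage densities \cite{Strassen}. The inverse statement is case (a), in which no regularity of $q$ is assumed. Since $q/\sigma\to\infty$, relation (\ref{efkp}) determines $q^2/\sigma^2$ up to an additive $o(1)$.

\medskip
\noindent\textit{Remark 3.2.} Consider the two-sided test of level $\alpha$ whose false alarms are uniformly distributed on $(0,1)$. Its weight is continuous, and
\[
\frac{q^2(u)}{u}=2\log\frac1u+\log\log\frac1u+2\log\frac{1-\alpha}{\alpha}-\log\pi+o(1),\qquad u\to0.
\]
For the weight $q=c\,\sigma\sqrt{\log\log\sigma^{-2}}$ of \cite{SP}, with $c>\sqrt2$, case (b) gives instead
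\[
p(u)\sim\frac{\kappa(1-\alpha)\,c}{\sqrt{2\pi}}\;\frac{\sqrt{\log\log(1/u)}}{u\,(\log(1/u))^{c^2/2}}.
\]

\section{Attainment of the Ingster detection boundary}

We first transfer the location law to the empirical process. For an upper function $q$ and $n\ge2$, put
\[
e_n=\sup_{0<u<1}\frac{\sigma(u)}{q(u)}\min\{1,(n\sigma^2(u))^{-1/8}\},\qquad\delta_n=\sqrt{e_n}+\frac1{\log n}.
\]
Let $\tau_n$ be any random point with $Y_n(\tau_n)/q(\tau_n)\ge T_n(q)-\delta_n$.

\medskip
\noindent\textbf{Theorem 4.1.} \textit{For every upper function $q$ we have $\delta_n\to0$. Under $H_0$,}
\[
\Pb(T_n(q)>1+\delta_n,\ \tau_n\in\cdot\,)\to\nu_q\qquad\mbox{\textit{weakly.}}
\]
\textit{If $\Pb(T(q)=1)=0$, the critical value $1+\delta_n$ may be replaced by $1$.}

\medskip
The last condition holds whenever $|B|/q\to0$ almost surely at both end-points, for example for uniform false alarms.

Now test $N(0,1)$ against the sparse mixture
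\[
H_{1,n}:\ X_i\sim(1-n^{-\beta})N(0,1)+n^{-\beta}N(\sqrt{2r\log n},1),
\]
where $1/2<\beta<1$ and $0<r<1$. Here $\mathbb U_n$ is formed from the $p$-values $1-\Phi(X_i)$. The detection boundary \cite{Ing,DJ} is $\rho(\beta)=\beta-1/2$ for $\beta<3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. A test is \textit{optimally adaptive} if its power tends to one whenever $r>\rho(\beta)$. In \cite{SP} this property is proved for weights of iterated-logarithm type. The following theorem decides it for all upper functions.

\medskip
\noindent\textbf{Theorem 4.2.} \textit{Let $q$ be an upper function and $\nu=\nu_q$. The test that rejects when $T_n(q)>1+\delta_n$ is optimally adaptive if and only if, for every $\epsilon>0$,}
\begin{equation}\label{adapt}
\nu([u^{1+\epsilon},u])\ge\exp(-u^{-\epsilon})\qquad\mbox{\textit{for all small enough }}u.
\end{equation}

Optimal adaptivity thus needs very little Type I error in the tail. A density bounded below by any power of $u$ near zero is enough, and the rest of the error can be placed freely.

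\section{Further remarks and comments}

The proofs of Theorems 3.1--3.3 use neither the Markov property nor the order of the real line. Let $\{Z_t,\ t\in S\}$ be a centered Gaussian process with $\sigma(t)=(\Eb Z_t^2)^{1/2}>0$. Suppose that $d(s,t)=(\Eb(Z_s-Z_t)^2)^{1/2}$ makes $S$ a separable metric space on which $Z$ has continuous paths. Write $D(t,r)$ for the closed ball, and $\mathcal H$ for the Cameron--Martin space, with norm $\|\cdot\|$. Assume that, for some $K\ge1$, all $t\in S$ and all $0<r\le\sigma(t)/2$:
\begin{enumerate}
\item[(G1)] $D(t,r)$ is compact, and $\Eb\sup_{s\in D(t,r)}|Z_s-Z_t|\le Kr$;
\item[(G2)] there is $g\in\mathcal H$ with $0\le g\le1$, $g=1$ on $D(t,r/2)$, $g=0$ off $D(t,r)$, and $\|g\|\le K/r$.
\end{enumerate}
We call $g$ a \textit{bump} for $D(t,r)$. Assume also that
\begin{enumerate}
\item[(G3)] the elements of $\mathcal H$ with compact support are dense in $\mathcal H$.
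\end{enumerate}

\noindent\textbf{Theorem 5.1.} \textit{Under {\rm(G1)--(G3)}, Theorems {\rm3.1--3.3} hold with $Z$ and $S$ in place of $B$ and $(0,1)$, and with $D(t,r)$ in place of $[u-r^2,u+r^2]$. The constants then depend on $K$ as well.}

\medskip
For the Brownian bridge, $d^2(u,v)=|u-v|(1-|u-v|)$. If $r\le\sigma(u)/2$, then $D(u,r)$ is an interval centered at $u$ with half-length between $r^2$ and $2r^2$. Condition (G1) follows by scaling, a trapezoid is a bump, and (G3) holds since $\mathcal H=H_0^1(0,1)$. The integrand in $I_\nu$ is nonincreasing in $r$, so the two versions of $I_\nu$ are comparable. Theorem 5.1 therefore contains Theorems 3.1--3.3.

Another example is fractional Brownian motion of any index $H\in(0,1)$ on a compact subset of $\mathbb R^N\setminus\{0\}$. Here (G3) is trivial. Conditions (G1) and (G2) follow by scaling, because a smooth compactly supported function $g$ with $g(0)=0$ has squared norm at most a constant times $\int|\hat g(\xi)|^2|\xi|^{N+2H}d\xi$.

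\medskip
\noindent\textit{Remark 5.1.} Condition (G2) cannot be omitted. Let $Z_1,Z_2$ be independent standard normal variables, $Z_3=(Z_1+Z_2)/2$, and $q\equiv1$. The third point is almost surely not a maximizer. Hence $I_\nu(3)=\infty$ although $q(3)=1$, and $q(3)$ can be raised without changing $\nu$.

\section{Computation of the weights}

If $\nu=\sum_{i=1}^Np_i\delta_{u_i}$ with all $p_i>0$, the proof of Theorem 3.1 shows that $(\log q_\nu(u_i))_{i\le N}$ is the unique minimizer of the convex function
\begin{equation}\label{Psi}
\Psi(v)=\Eb\Big[\max_{i\le N}\big(\log Y(u_i)-v_i\big)\Big]^++\sum_{i=1}^Np_iv_i,\qquad v\in\mathbb R^N.
\end{equation}
This gives the following algorithm.
\begin{enumerate}
\item Replace $\nu$ by a measure of the same mass on a fine grid $u_1,\ldots,u_N$.
\item Simulate $M$ Brownian bridges on the grid.
\item Replace the expectation in (\ref{Psi}) by the average over the simulations, and minimize. This is a linear program.
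\item Put $q(u_i)=e^{v_i}$, and $q=\infty$ elsewhere.
\end{enumerate}
As $M\to\infty$, the simulated convex functions converge almost surely to $\Psi$, so their minimizers converge. Refinement of the grid is justified by Theorem 3.1(iii).

\section{Proofs}

Up to the end of the proof of Theorem 3.3 we work under (G1)--(G3), with $Y=|Z|$ or $Y=Z^+$. This proves Theorem 5.1 at the same time. We write $T(q,E)=\sup_EY/q$, and use the following known results.

\medskip
\noindent\textbf{Fact 1 (Royen \cite{Royen}).} \textit{For closed convex symmetric sets $G_1,G_2$ of paths, $\Pb(Z\in G_1\cap G_2)\ge\Pb(Z\in G_1)\Pb(Z\in G_2)$.}

\medskip
\noindent\textbf{Fact 2 (see \cite{Bog}).} \textit{If $G$ is a symmetric Borel set and $h\in\mathcal H$, then}
\[
\Pb(Z\in G+h)\ge e^{-\|h\|^2/2}\,\Pb(Z\in G).
\]
\textit{An event invariant under shifts by a dense subspace of $\mathcal H$ has probability zero or one.}

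\medskip
\noindent\textbf{Fact 3 (Gaussian concentration, see \cite{Bog}).} \textit{Let $W$ be a bounded separable centered Gaussian process with variances at most $v^2$. If $\Pb(\sup|W|\ge a)\ge p>0$, then $a\le\Eb\sup|W|+v\sqrt{2\log(1/p)}$.}

\medskip
\noindent\textbf{Fact 4 (\cite{CsCsHM}, Corollary 4.2.2, and Daniels' identity, see \cite{SW}).} \textit{Under $H_0$, on a suitable probability space there are Brownian bridges $B_n$ such that}
\[
\sup_{1/n\le u\le1-1/n}\frac{|\mathbb G_n(u)-B_n(u)|}{\sigma(u)(n\sigma^2(u))^{-1/8}}=O_P(1).
\]
\textit{Also, $\Pb(\sup_u\mathbb U_n(u)/u\ge x)=1/x$ for $x\ge1$.}

\medskip
\noindent\textbf{Lemma 7.1.}
\begin{enumerate}
\item[(i)] \textit{If $q$ is an upper function, then almost surely $|Z|\le q$ outside some compact set.}
\item[(ii)] \textit{Let $q$ be a weight. For compact $E$, the variable $T(q,E)$ has no atom in $(0,\infty)$. Almost surely, $Y/q$ does not attain a positive supremum at two points.}
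\item[(iii)] \textit{Let $w$ be a function with $\gamma(w)>0$. Let $h\in\mathcal H$ be nonnegative and vanish outside a compact set $E$, and suppose $h+\epsilon\le w$ on $E$ for some $\epsilon>0$. Then, with positive probability, $|Z|\le w$ on $S$ and $|Z-h|\le\epsilon$ on $E$.}
\end{enumerate}

Since $Y/q$ is upper semicontinuous, (i) and (ii) show that $\tau(q)$ is well defined on $\{T(q)>1\}$.

\medskip
\noindent\textit{Proof.} (i) The event has positive probability and is invariant under compactly supported shifts. Apply (G3) and Fact 2.

(ii) Let $g$ be a bump for $D(t,r)$, and put $D=D(t,r/2)$. Write $Z=Z'+\xi g$, where $\xi$ is a normal variable independent of $Z'$. Each of the two functions $\xi\mapsto\max_D(\pm(Z'+\xi))^+/q$ is strictly monotone where it is positive. Hence $T(q,D)$, as a function of $\xi$, takes each positive value at most twice. If a ball $D'$ is disjoint from $D(t,r)$, then $T(q,D')$ does not depend on $\xi$. Therefore $\Pb(T(q,D)=x)=0$ for $x>0$, and $\Pb(T(q,D)=T(q,D')>0)=0$. Finitely many balls $D$ cover a compact set, and countably many pairs $(D,D')$ separate points.

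(iii) The set $G=\{x:|x|\le w,\ \sup_E|x|\le\epsilon\}$ has positive probability by Fact 1, because a centered Gaussian measure on $C(E)$ charges every ball about zero. The event in question contains $\{Z\in G+h\}$. Apply Fact 2. \done

\noindent\textbf{Lemma 7.2.} \textit{Let $q,q'$ be upper functions. If $A=\{q>q'\}$ is not empty, then $\nu_q(A)<\nu_{q'}(A)$.}

\medskip
\noindent\textit{Proof.} Write $T,\tau$ and $T',\tau'$ for the two weights. Off $A$ we have $Y/q'\le T$. So $T'>\max(T,1)$ implies $\tau'\in A$. This inequality holds on each of the disjoint events $\{T>1,\tau\in A\}$ and $\{T\le1<T'\}$. Thus
\[
\nu_{q'}(A)\ge\nu_q(A)+\Pb(T\le1<T').
\]
Take $t\in A$ and numbers $a,\epsilon>0$ with $q'(t)<a-\epsilon$ and $a+\epsilon<q(t)$. By lower semicontinuity, $q\ge a+\epsilon$ on a small ball about $t$. Let $g$ be a bump for this ball. Lemma 7.1(iii), with $w=q$ and $h=ag$, gives $\Pb(T\le1<T')>0$. \done

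\noindent\textbf{Lemma 7.3.} \textit{Let $q_k$ be weights with $\inf_k\gamma(q_k)>0$. A subsequence $\Gamma$-converges to an upper function $q$. Along it, for every path and every compact $E$,}
\[
T(q)\le\liminf T(q_k),\qquad\limsup T(q_k,E)\le T(q,E),
\]
\textit{and every limit point in $S$ of maximizers of $Y/q_k$ maximizes $Y/q$.}

\medskip
\noindent\textit{Proof.} On a separable metric space, every sequence of functions has a $\Gamma$-convergent subsequence with a lower semicontinuous limit \cite{DM}. By (\ref{gam}), the limit $q$ is bounded below by a positive multiple of $\sigma$. The two parts of the definition of $\Gamma$-convergence give the two inequalities. If maximizers $t_k$ converge to $t$ along a subsequence, then along it
\[
T(q)\le\liminf Y(t_k)/q_k(t_k)\le Y(t)/q(t).
\]
Finally, if $|Z|\le q_k$ for infinitely many $k$, then $|Z|\le q$. Hence $\gamma(q)\ge\limsup\gamma(q_k)>0$. \done

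\noindent\textit{Proof of Theorem 3.1.} Uniqueness and (ii) follow from Lemma 7.2. For $\nu=0$, take $q\equiv\infty$.

Let $\nu=\sum_{i\le N}p_i\delta_{t_i}$, with $p_i>0$ and mass $\alpha<\kappa$, and consider $\Psi$ from (\ref{Psi}). Put $v_*=\max_i(-v_i)^+$. Since $\Pb(Y(t_i)>0)=\kappa$ and $\log Y(t_i)$ is integrable on this event,
\[
\Psi(v)\ge(\kappa-\alpha)v_*+\sum_ip_iv_i^+-\mbox{const}.
\]
So $\Psi$ attains its minimum. Let $q$ equal $e^{v_i}$ at $t_i$ and $\infty$ elsewhere. By Lemma 7.1(ii) and dominated convergence, $\partial\Psi/\partial v_i=p_i-\nu_q(\{t_i\})$. At a minimizer, $\nu_q=\nu$.

Now let $q_k$ be upper functions whose location laws $\nu_k$ converge weakly to a measure $\nu$ of mass less than $\kappa$. By (\ref{gam}) and Lemma 7.3, we may pass to a subsequence with $\Gamma$-limit $q$. Write $T_k,\tau_k$ and $T,\tau$ for $q_k$ and $q$. Given $\epsilon>0$, tightness provides a compact $E$ with $\nu_k(S\setminus E)\le\epsilon$ for all $k$. By Lemma 7.1(ii),
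\[
\Pb(T\le1<T_k)\le\epsilon+\Pb\big(T(q,E)<1<T(q_k,E)\big),
\]
and the last term tends to zero by Lemma 7.3. On $\{T>1\}$, the same lemma shows that $T_k>1$ eventually, and that the only possible limit point of $\tau_k$ in $E$ is $\tau$. As $\epsilon$ is arbitrary, $\tau_k\to\tau$ in probability on $\{T>1\}$. Hence $\nu_k\to\nu_q$ weakly, that is, $\nu_q=\nu$.

Every finite measure is a weak limit of finitely supported measures of the same mass. This proves (i). By uniqueness, all subsequential $\Gamma$-limits coincide, which proves (iii). \done

\noindent\textit{Proof of Theorem 3.2.} For $k\ge3$, take the two-sided upper function with location law $(1-1/k)\mu$. Multiply it by a constant so that the resulting weight $q_k$ has $1$ as a median of $T(q_k)$. Outside an event of probability $1/k$, the function $Y/q_k$ has a maximizer $\tau_k$, whose conditional law is $\mu$. Pass to a $\Gamma$-limit $q$ by Lemma 7.3.

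For compact $E$, the event $\{\tau_k\in E\}$ occurs infinitely often with probability at least $\mu(E)$. On this event, $Y/q$ has a maximizer. Hence a maximizer exists almost surely. If $\mu(E)>1/2$, then $\{\tau_k\in E,\ T(q_k)\ge1\}$ occurs infinitely often with positive probability, so $q\not\equiv\infty$. Thus $T(q)>0$ almost surely, and the maximizer $\tau$ is unique. As in the previous proof, $\tau_k\to\tau$ in probability, so $\tau$ has law $\mu$.

Suppose that $q_1$ and $q_2$ are two solutions, with maximizers $\tau_1,\tau_2$, and put $\varrho=q_2/q_1$. Then
\[
\varrho(\tau_2)\le T(q_1)/T(q_2)\le\varrho(\tau_1).
\]
The outer terms have the same law, so equality holds almost surely. Hence $\tau_1$ maximizes $Y/q_2$, and $\tau_1=\tau_2$ almost surely.

If $q_1$ and $q_2$ are not proportional, we can rescale them so that both are upper functions, and $q_1(t_1)<q_2(t_1)$, $q_2(t_2)<q_1(t_2)$ for some $t_1,t_2$. Take small disjoint balls $E_i$ about $t_i$, with bumps $g_i$. Let $w$ equal $q_2$ on $E_1$, $q_1$ on $E_2$, and $\min(q_1,q_2)$ elsewhere. Then $\gamma(w)>0$ by Fact 1. Apply Lemma 7.1(iii) with $h=a_1g_1+a_2g_2$,where $a_i$ lies strictly between $q_1(t_i)$ and $q_2(t_i)$, and the balls and $\epsilon$ are small enough. With positive probability, $|Z|\le w$ and $Z_{t_i}>q_i(t_i)$ for $i=1,2$. Then $\tau_1\in E_1$ and $\tau_2\in E_2$, a contradiction. \done

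We turn to the pointwise formula. Fix an upper function $q$, its location law $\nu$, and a point $t$. For $k\ge1$, put
\[
r_k=2^{-k}\sigma(t),\quad D_k=D(t,r_k),\quad a_k=\min_{D_k}q,\quad L_k=\sqrt{\log(e/\nu(D_k))},
\]
and put $a_0=0$. By lower semicontinuity, $a_k\uparrow q(t)$. Also, $I_\nu(t)\asymp\sum_kr_kL_k$.

\medskip
\noindent\textbf{Lemma 7.4.} \textit{There is $C=C(K)$ such that, for all $k\ge1$,}
\begin{align}
a_k-a_{k-1}&\le Cr_kL_k&&\mbox{\textit{if }}L_k<\infty,\label{U}\\
L_k&\le C\Big(\sqrt{\log\frac1{\gamma(q)}}+k+\sum_{j=1}^{k+1}\frac{a_j-a_{j-1}}{r_j}\Big)&&\mbox{\textit{if }}a_{k+1}<\infty.\label{L}
\end{align}

\noindent\textit{Proof.} If $L_k<\infty$, the event $\{T>1,\tau\in D_k\}$ has probability $\nu(D_k)>0$, and so $a_k<\infty$. For $k=1$, this event implies $\sup_{D_1}|Z|\ge a_1$. For $k\ge2$, let $t'\in D_{k-1}$ satisfy $q(t')=a_{k-1}$. On the event, $Y(\tau)\ge Ta_k$ and $Y(t')\le Ta_{k-1}$. Therefore
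\[
2\sup_{s\in D_{k-1}}|Z_s-Z_t|\ge Y(\tau)-Y(t')\ge a_k-a_{k-1}.
\]
In both cases, (G1) and Fact 3 give (\ref{U}).

For (\ref{L}), we construct paths that leave the band inside $D_k$ and nowhere else. Let $G$ consist of the paths $x$ such that
\[
|x|\le q,\qquad|x_t|\le r_k,\qquad\sup_{s\in D_j}|x_s-x_t|\le2Kr_j\quad(1\le j\le k).
\]
By Markov's inequality and Fact 1, $\Pb(Z\in G)\ge\gamma(q)2^{-2k-1}$. Put $\Lambda=2K+1$. Every $x\in G$ satisfies $|x|\le\Lambda r_j$ on $D_j$, for $j\le k$.

Define the nondecreasing numbers
\[
c_0=0,\qquad c_j=(a_j-\Lambda r_j)^+\quad(1\le j<k),\qquad c_k=a_{k+1}+2\Lambda r_k.
\]
Put $h=\sum_{j=1}^k(c_j-c_{j-1})g_j$, where $g_j$ is a bump for $D_j$, and take $x\in G$. Off $D_1$ we have $h=0$. On $D_j\setminus D_{j+1}$, with $j<k$, we have $0\le h\le c_j$. There, either $h=0$ or $|x+h|\le\Lambda r_j+c_j=a_j\le q$. Thus $|x+h|\le q$ off $D_k$.

On $D_{k+1}$, however, $h=c_k$, and so $x+h>a_{k+1}=\min_{D_{k+1}}q$. Hence $T>1$ and $\tau\in D_k$ almost surely on $\{Z\in G+h\}$. By Fact 2,
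\[
\nu(D_k)\ge e^{-\|h\|^2/2}\,\gamma(q)\,2^{-2k-1}.
\]
Finally, $c_j-c_{j-1}\le a_j-a_{j-1}+\Lambda r_j$ for $j<k$, and $c_k-c_{k-1}\le a_{k+1}-a_{k-1}+4\Lambda r_k$. Since $\|h\|\le K\sum_j(c_j-c_{j-1})/r_j$, inequality (\ref{L}) follows. \done

\noindent\textit{Proof of Theorem 3.3.} If $I_\nu(t)<\infty$, summing (\ref{U}) gives $q(t)\le CI_\nu(t)$.

If $q(t)<\infty$, multiply (\ref{L}) by $r_k$ and sum over $k\ge N$. With $C$ now depending also on a lower bound for $\gamma(q)$, we obtain
\begin{equation}\label{tail}
\sum_{k\ge N}r_kL_k\le C\sigma(t)N2^{-N}+C\sum_{j\ge1}(a_j-a_{j-1})2^{-(N-j)^+}.
\end{equation}
For $N=1$, the right side is at most $Cq(t)$ by (\ref{gam}). This proves (\ref{pw}). If $\alpha\le1/4$, then $\gamma(q)\ge1/2$.

Suppose that $I_\nu(t,\delta)\to0$ locally uniformly. Then $q$ is finite, and (\ref{U}) shows that $q(t)-a_N\to0$ locally uniformly as $N\to\infty$. This says that $q(t)\le q(s)+o(1)$ as $d(s,t)\to0$, locally uniformly, so $q$ is continuous.

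Conversely, let $q$ be finite and continuous. The last sum in (\ref{tail}) is at most $2^{-N/2}q(t)+q(t)-a_{\lfloor N/2\rfloor}$, which tends to zero locally uniformly. Hence so does $I_\nu(t,\delta)$. \done

From now on $Z=B$. Change the variable to $s=\frac12\log((1-u)/u)$, so that $u\to0$ corresponds to $s\to\infty$. Then $V(s)=B(u)/\sigma(u)$ is the stationary, reversible Ornstein--Uhlenbeck process
\[
dV=-V\,ds+\sqrt2\,dW.
\]
We write $b(s)=q(u)/\sigma(u)$, and regard location laws as measures in $s$. Lemma 7.1(i) gives $\Pb(|V(s)|\le b(s))\to1$, so $b(s)\to\infty$ as $|s|\to\infty$. In the next lemma, $Y$ stands for $|V|$ or $V^+$.

\medskip
\noindent\textbf{Lemma 7.5.} \textit{There is an absolute constant $C_0$ with the following property. Let $b$ be an upper function of level $\alpha$, and let $0<\eta<1/10$. Let $\tilde b$ be a weight equal to $b$ outside $[s-2,s+2]$, and put $z=\tilde b(s)$. Suppose that $z\le e^{s/4}$, that $\log\tilde b$ is $\eta$-Lipschitz on $[s-1,s+1]$, and that}
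\[
\tilde b(s+r)\ge ze^{-|r|/4}\qquad\mbox{\textit{for }}|r|\le3\log z.
\]
\textit{If $s$ and $z$ exceed a number depending only on $b$ and $\eta$, then $\tilde b$ is an upper function, and all limit points as $\delta\downarrow0$ of}
\[
\frac{\nu_{\tilde b}([s,s+\delta])}{2\kappa(1-\alpha)z\varphi(z)\,\delta}
\]
\textit{lie between $1-C_0\eta$ and $1+C_0\eta$.}

\medskip
\noindent\textit{Proof.} The weight $\tilde b$ is an upper function by Fact 1. Below, $C$ and $c$ are absolute constants. Choose $\eta_1\in(0,\eta)$ such that $\Pb(T(b)\le1+\eta_1)\le(1+\eta)(1-\alpha)$.

\medskip
\textbf{Step 1.} For $x\ge1$, let $f_x^+(y)$ be the probability that $Y\le x\tilde b$ on $[s,\infty)$, given $V(s)=xz-y$. Define $f_x^-(y)$ in the same way for $(-\infty,s]$. Put $\pi_+=1$ and $\pi_-=1-\alpha$. We claim that
\begin{align}
f_x^\pm(y)&\le Cxzy,&&x\ge1,\ y>0,\label{f1}\\
f_x^\pm(y)&\le(1+C\eta)\pi_\pm zy,&&1\le x\le1+\eta_1,\ y>0,\label{f2}\\
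f_x^\pm(y)&\ge(1-C\eta)\pi_\pm zy,&&1\le x\le1+\eta_1,\ 0<y\le\eta/z.\label{f3}
\end{align}
As $z$ is large, we may assume $y<1$. Put $R(r)=x\tilde b(s\pm r)-V(s\pm r)$. Let $\zeta$ be the minimum of $1/2$ and the exit time of $R$ from $(0,1)$. Before $\zeta$, the process $R$ has quadratic variation $2\,dr$, and its drift lies between $\lambda_1=(1-3\eta)xz$ and $\lambda_2=(1+3\eta)xz$. Hence $1-e^{-\lambda_2R}$ is a supermartingale and $1-e^{-\lambda_1R}$ is a submartingale, up to time $\zeta$. Optional stopping and concavity yield
\[
\Eb R(\zeta)\le\frac{\lambda_2y}{1-e^{-\lambda_2}},\qquad\Pb(R(\zeta)>0)\ge1-e^{-\lambda_1y}.
\]
Moreover, $\lambda_1\Eb\zeta\le\Eb R(\zeta)$, so $\Pb(\zeta\ge1/4)\le Cy$. The event $\mathcal E=\{\zeta<1/4,\ R(\zeta)=1\}$ therefore satisfies
\begin{equation}\label{E}
1-e^{-\lambda_1y}-Cy\le\Pb(\mathcal E)\le\frac{\lambda_2y}{1-e^{-\lambda_2}}.
\end{equation}
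If $R(\zeta)=0$, the path almost surely crosses the Lipschitz barrier at once. Thus staying in the band implies $\mathcal E$, up to an event of probability $Cy$. This proves (\ref{f1}).

Let now $x\le1+\eta_1$. On $\mathcal E$, the path stays in the band until time $\zeta$, and afterwards
\[
V(s\pm(\zeta+r))=e^{-r}\big(x\tilde b(s\pm\zeta)-1\big)+N(r),
\]
where $N$ is an independent Ornstein--Uhlenbeck process started at zero. For $0\le r\le2\log z$, the barrier exceeds the first term by at least $e^{-r}+c\sqrt z\min(r,1)$. This follows from the Lipschitz condition when $r\le1/2$, and from the lower bound on $\tilde b$ when $r>1/2$. The probability that $|N|$ stays below this margin tends to one as $z\to\infty$.

Next, on $\mathcal E$ and given the path up to time $\zeta$, the variable $V(s\pm2\log z)$ is normal with mean $O(1/z)$ and variance $1-O(z^{-4})$. Its law approaches the stationary law in total variation. So the conditional probability that $Y\le xb$ beyond $s\pm2\log z$ differs by $o(1)$ from the unconditional probability. We have $s-2\log z\ge s/2$. By Lemma 7.1(i) and the choice of $\eta_1$, the unconditional probability lies between $\pi_\pm-o(1)$ and $(1+\eta)\pi_\pm+o(1)$. Together with (\ref{E}), this proves (\ref{f2}) and (\ref{f3}).

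For all small $\delta$, the same argument applies with the starting point $s+\delta$.

\medskip
\textbf{Step 2.} Put $J=[s,s+\delta]$ and $M=\max_JY/\tilde b$. Then
\[
\nu_{\tilde b}(J)=\Pb(M>1,\ Y\le M\tilde b\mbox{ off }J).
\]
Paths that change sign on $J$ and have $M>1$ contribute $o(\delta)$. By symmetry and the Markov property,
\[
\nu_{\tilde b}(J)=2\kappa\,\Eb\big[f_M^-(y_0)f_M^+(y_1);\ M>1,\ V>0\mbox{ on }J\big]+o(\delta).
\]
Here $y_0=M\tilde b(s)-V(s)$, $y_1=M\tilde b(s+\delta)-V(s+\delta)$, and $f^+$ refers to the starting point $s+\delta$.

Given $V(s)=v>0$, we have $M\to v/z$ as $\delta\to0$. Moreover, $\delta^{-1/2}(y_0,y_1)$ converges in law to $\sqrt2\,(W^*,W^*-W(1))$, where $W^*=\max_{[0,1]}W$. For fixed $z$, each moment of these variables is bounded by a polynomial in $v$, uniformly for small $\delta$. Since $W^*$, $W^*-W(1)$ and $W(1)$ all have second moment one,
\[
2\,\Eb\big[W^*(W^*-W(1))\big]=1.
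\]
By (\ref{f1})--(\ref{f3}), the limit points of $\nu_{\tilde b}(J)/(2\kappa\delta)$ lie between
\[
(1-C\eta)(1-\alpha)z^2\int_z^{(1+\eta_1)z}\varphi(v)\,dv
\]
and
\[
(1+C\eta)(1-\alpha)z^2\int_z^\infty\varphi(v)\,dv+C\int_{(1+\eta_1)z}^\infty v^2\varphi(v)\,dv.
\]
Since $1-\Phi(z)\sim\varphi(z)/z$, the lemma follows. \done

\noindent\textit{Proof of Theorem 3.4.} In the variable $s$ the density is $m(s)=2\sigma^2(u)p(u)$, and (\ref{efkp}) reads
\[
m(s)\sim2\kappa(1-\alpha)\,b(s)\varphi(b(s)).
\]
If Lemma 7.5 applies at every point of an interval, then the location law has no atoms there. The bounds on its right Dini derivatives can then be integrated, and give the corresponding inequalities between measures. In case (b), the theorem follows by taking $\tilde b=b$.

Consider case (a). The function $\ell=\log(1/m)$ is Lipschitz for large $s$. It tends to infinity, because $m$ is integrable. We first show that
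\begin{equation}\label{lead}
b^2(s)\sim2\ell(s).
\end{equation}
At the point $t=u$ we have $L_j^2\le\ell(s)+C'j$, where $C'$ does not depend on $s$ or $j$. Fact 3 gives $a_k\le C\sigma(u)+(\sigma(u)+r_k)\sqrt2L_k$. Adding (\ref{U}) over the indices above $k$, we get
\[
b(s)\le(\sqrt2+C2^{-k})\sqrt{\ell(s)}+O(1)
\]
for each fixed $k$. This is the upper bound in (\ref{lead}).

For the lower bound, fix $M>1$. Let $h$ be the tent function on $[u/M,Mu]$ whose peak is at $u$ and has height $q(u)+2\sigma(u)$. Its squared norm is at most $(b(s)+2)^2(M+1)/(M-1)$. Shift the set $\{x:|x|\le q,\ |x(u)|\le\sigma(u)\}$ by $h$. The shifted paths exceed $q$ at $u$, and stay in the band outside $[u/M,Mu]$. By Facts 1 and 2,
\[
\nu_q([u/M,Mu])\ge\frac{\gamma(q)}2\exp\Big(-\frac{M+1}{2(M-1)}(b(s)+2)^2\Big).
\]
The left side is $O(m(s))$. Since $M$ is arbitrary, (\ref{lead}) follows.

Now fix a small $\eta>0$. For large $s_0$, let $z_+$ and $z_-$ be the large roots of
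\[
2\kappa(1-\alpha)(1\pm C_0\eta)\,z_\pm\varphi(z_\pm)=m(s_0).
\]
Then $z_\pm^2\sim2\ell(s_0)=O(s_0)$. By (\ref{lead}), $b(s)/z_\pm\to1$ uniformly for $|s-s_0|\le4\log z_\pm$.

Define $b_\pm(s)=z_\pm e^{\pm\eta|s-s_0|}$ for $|s-s_0|<3/2$, and $b_\pm=b$ for $|s-s_0|>3/2$. At the two junctions take the smaller value. For large $s_0$, both sets $\{b>b_+\}$ and $\{b_->b\}$ are contained in $J_0=(s_0-1/2,s_0+1/2)$, and Lemma 7.5 applies to $b_\pm$ at every point of $J_0$.

The derivative of $\log(z\varphi(z))$ with respect to $\log z$ is $1-z^2$, while $\log m$ has a fixed Lipschitz constant. Hence, on $J_0$ and for large $s_0$,
\[
\frac{b_+\varphi(b_+)}{z_+\varphi(z_+)}\le\frac{m}{m(s_0)}\le\frac{b_-\varphi(b_-)}{z_-\varphi(z_-)}.
\]
By Lemma 7.5, $\nu_{b_+}\le\nu_b\le\nu_{b_-}$ as measures on $J_0$. Lemma 7.2 now forces both $\{b>b_+\}$ and $\{b_->b\}$ to be empty. Thus $z_-\le b(s_0)\le z_+$. Letting $s_0\to\infty$ and then $\eta\to0$ completes the proof. \done

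\noindent\textit{Proof of Theorem 4.1.} The ratio $\sigma/q$ is bounded and tends to zero at the end-points. Hence $e_n\to0$, $\delta_n\to0$ and $e_n=o(\delta_n)$. By Daniels' identity and symmetry, $|\mathbb G_n|/\sigma=O_P(1)$ uniformly outside $[1/n,1-1/n]$. Let $\bar B_n$ equal $B_n$ on this interval and zero elsewhere. Fact 4 gives
\begin{equation}\label{coup}
\sup_{0<u<1}|\mathbb G_n(u)-\bar B_n(u)|/q(u)=o_P(\delta_n).
\end{equation}
Let $T$ and $\tau$ be computed from $B_n$, whose law does not depend on $n$. By (\ref{coup}), $\Pb(T\le1,\ T_n(q)>1+\delta_n)\to0$.

On $\{T>1\}$, Lemma 7.1 shows that the supremum outside any neighborhood of $\tau$ is strictly less than $T$. Therefore $T_n(q)-T\to0$ and $\tau_n-\tau\to0$ in probability on this event. This proves the first assertion. The second follows in the same way, since $\Pb(T<1<T_n(q))\to0$. \done

\noindent\textit{Proof of Theorem 4.2.} We first show that (\ref{adapt}) holds for every $\epsilon>0$ if and only if, for every $\epsilon>0$,
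\begin{equation}\label{adq}
\min_{u^{1+\epsilon}\le v\le u}q(v)/\sqrt v\le u^{-\epsilon}\qquad\mbox{for all small enough }u.
\end{equation}
Assume (\ref{adapt}). Cover $[u^{1+\epsilon},u]$ by $O(\log(1/u))$ subintervals $[w,2w]$, and choose one of largest mass. By Fact 3, $\min_{[w,2w]}q\le C\sqrt w\,u^{-\epsilon/2}$. This gives (\ref{adq}).

Conversely, apply (\ref{adq}) with $u/2$ and $\epsilon/3$, and let $v$ be the resulting point. By (\ref{L}) with $k=1$, we have $\nu([v/2,2v])\ge\exp(-Cu^{-2\epsilon/3})$. This gives (\ref{adapt}).

Let $N(u)$ be the number of observations from the shifted component whose $p$-values are at most $u$. The normal tail estimate gives, uniformly for $r\le s\le2$,
\begin{equation}\label{psi}
\frac{\Eb N(n^{-s})}{\sqrt{n^{1-s}}}=n^{\psi(s)+o(1)},\qquad\psi(s)=r-\beta+\frac12-\frac12(\sqrt s-2\sqrt r)^2.
\end{equation}

\textbf{Sufficiency.} If $r>\rho(\beta)$, then $\psi(\min(4r,1))>0$. Hence there are $s$ and $\epsilon>0$ such that $[s,(1+\epsilon)s]\subset(r,1)$ and $\psi>3\epsilon$ on this interval. By (\ref{adq}), there is $v_n\in[n^{-(1+\epsilon)s},n^{-s}]$ with $q(v_n)\le n^\epsilon\sqrt{v_n}$.

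Under $H_{1,n}$, the variable $n(\mathbb U_n(v_n)-v_n)$ has mean
\[
d_n=\Eb N(v_n)-n^{1-\beta}v_n\ge n^{2\epsilon}\sqrt{nv_n}
\]
for large $n$. Its variance is at most $nv_n+d_n=o(d_n^2)$, because $nv_n\ge1$. By Chebyshev's inequality, $T_n(q)\ge n^\epsilon(1-o_P(1))$.

\medskip
\textbf{Necessity.} Suppose that (\ref{adq}) fails for some $\epsilon>0$ along a sequence $u_k\to0$. Take $n=\lceil u_k^{-2-\epsilon}\rceil$. There is $\theta\in(0,1/16)$ such that, for all large $n$ of this form,
\[
q(n^{-s})\ge n^{\theta-s/2}\qquad\mbox{whenever }|s-1/2|\le2\theta.
\]
Put $r=1/8$ and $\beta=5/8-\omega$, where $\omega>0$ is small. Then $r>\rho(\beta)$, and $\psi(s)=\omega-\frac12(\sqrt s-\sqrt{1/2})^2$. Choose $\omega<\theta$ so small that $\psi(s)<0$ for $|s-1/2|\ge\theta$.

Generate the alternative from a null sample by shifting each observation independently with probability $n^{-\beta}$. Let $\Delta(u)$ be the resulting change in $n\mathbb U_n(u)$, so that $0\le\Delta(u)\le N(u)$. We claim that, along our sequence and for some $c>0$,
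\begin{equation}\label{pert}
\sup_{0<u<1}\frac{\Delta(u)}{\sqrt n\,q(u)}=O_P(n^{-c}).
\end{equation}
There are three ranges of $u$.

First, $\Eb N(n^{-2})=n^{-3/4+\omega+o(1)}\to0$. So $\Delta=0$ on $(0,n^{-2}]$ with probability tending to one.

Second, cover $[n^{-2},1/2]$ by $O(\log n)$ subintervals $[w,2w]$. On each of them, the expected supremum in (\ref{pert}) is at most $\Eb N(2w)/(\sqrt n\min_{[w,2w]}q)$. If $2w\ge n^{-r}$, this is $O(n^{\omega-1/16})$, by (\ref{gam}) and the bound $\Eb N(2w)\le n^{1-\beta}$. Otherwise write $2w=n^{-s}$. By (\ref{psi}) and (\ref{gam}), the ratio is at most $n^{\psi(s)+o(1)}$. When $|s-1/2|\le\theta$, it is at most $n^{\omega-\theta+o(1)}$. In every case we obtain a fixed negative power of $n$.

Third, for $u>1/2$, the change $\Delta(u)$ is at most the number of shifted observations whose original $p$-values exceed $u$. By Daniels' identity, this is at most $O_P(n^{1-\beta})(1-u)$, uniformly in $u$. By (\ref{gam}), the contribution to (\ref{pert}) is $O_P(n^{1/2-\beta})$.

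This proves (\ref{pert}). Since $n^{-c}=o(\delta_n)$, relation (\ref{coup}) remains true under $H_{1,n}$ along our sequence. By the proof of Theorem 4.1, the power tends to $\alpha<1$ along it. \done

\section{Concluding remarks}

Choosing a weight for a sup-functional is equivalent, in the limit, to choosing where the Type I error is spent. Theorem 3.1 shows that every such choice is available at levels below $\kappa$, and that it determines the weight. Theorem 3.3 converts one description into the other up to constants, and Theorem 3.4 does so exactly near an end-point where the measure or the weight is regular. Theorem 4.2 tells which choices retain optimal adaptivity for sparse normal mixtures.

The statements about the empirical process are asymptotic, and we have not studied their rates or their numerical accuracy. Two natural questions remain open. One is whether a smooth positive density always gives a smooth weight. The other is which location laws can be realized exactly at a fixed sample size.

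\begin{thebibliography}{99}

\bibitem{Anulova} Anulova, S. V. (1980) On Markov stopping times with a given distribution for a Wiener process. \textit{Theory Probab. Appl.}, \textbf{25}, 362--366.

\bibitem{BGH} Berry, S., Gandhi, A., \& Haile, P. (2013) Connected substitutes and invertibility of demand. \textit{Econometrica}, \textbf{81}, 2087--2111.

\bibitem{Bog} Bogachev, V. I. (1998) \textit{Gaussian measures}. Amer. Math. Soc., Providence.

\bibitem{BLYZZ} B\"{o}r\"{o}czky, K. J., Lutwak, E., Yang, D., Zhang, G., \& Zhao, Y. (2020) The Gauss image problem. \textit{Comm. Pure Appl. Math.}, \textbf{73}, 1406--1452.

\bibitem{CsCsHM} Cs\"{o}rg\H{o}, M., Cs\"{o}rg\H{o}, S., Horv\'{a}th, L., \& Mason, D. M. (1986) Weighted empirical and quantile processes. \textit{Ann. Probab.}, \textbf{14}, 31--85.

\bibitem{DM} Dal Maso, G. (1993) \textit{An introduction to $\Gamma$-convergence}. Birkh\"{a}user, Boston.

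\bibitem{DJ} Donoho, D. \& Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. \textit{Ann. Statist.}, \textbf{32}, 962--994.

\bibitem{DJ09} Donoho, D. \& Jin, J. (2009) Feature selection by higher criticism thresholding achieves the optimal phase diagram. \textit{Phil. Trans. R. Soc. A}, \textbf{367}, 4449--4470.

\bibitem{DW} D\"{u}mbgen, L. \& Wellner, J. A. (2023) A new approach to tests and confidence bands for distribution functions. \textit{Ann. Statist.}, \textbf{51}, 260--289. Preprint versions: arXiv:1402.2918.

\bibitem{EJ} Ekstr\"{o}m, E. \& Janson, S. (2016) The inverse first-passage problem and optimal stopping. \textit{Ann. Appl. Probab.}, \textbf{26}, 3154--3177.

\bibitem{Ferger} Ferger, D. (2025) On the supremum and its location of the standardized uniform empirical process. arXiv:2512.17674.

\bibitem{Fernique} Fernique, X. (1976) \'{E}valuations de processus gaussiens compos\'{e}s. In: \textit{Probability in Banach spaces}, Lecture Notes in Math., \textbf{526}, 67--83. Springer, Berlin.

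\bibitem{GS} Galichon, A. \& Salani\'{e}, B. (2022) Cupid's invisible hand: social surplus and identification in matching models. \textit{Rev. Econ. Stud.}, \textbf{89}, 2600--2629.

\bibitem{GLF} Gontscharuk, V., Landwehr, S., \& Finner, H. (2016) Goodness of fit tests in terms of local levels with special emphasis on higher criticism tests. \textit{Bernoulli}, \textbf{22}, 1331--1363.

\bibitem{HM} Hotz, V. J. \& Miller, R. A. (1993) Conditional choice probabilities and the estimation of dynamic models. \textit{Rev. Econ. Stud.}, \textbf{60}, 497--529.

\bibitem{Ing} Ingster, Yu. I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. \textit{Math. Meth. Statist.}, \textbf{6}, 47--69.

\bibitem{KM} Kilpel\"{a}inen, T. \& Mal\'{y}, J. (1994) The Wiener test and potential estimates for quasilinear elliptic equations. \textit{Acta Math.}, \textbf{172}, 137--161.

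\bibitem{LD} Lan, K. K. G. \& DeMets, D. L. (1983) Discrete sequential boundaries for clinical trials. \textit{Biometrika}, \textbf{70}, 659--663.

\bibitem{LR} Liebl, D. \& Reimherr, M. (2023) Fast and fair simultaneous confidence bands for functional parameters. \textit{J. R. Statist. Soc. B}, \textbf{85}, 842--868.

\bibitem{NT} Norets, A. \& Takahashi, S. (2013) On the surjectivity of the mapping between utilities and choice probabilities. \textit{Quant. Econ.}, \textbf{4}, 149--155.

\bibitem{Royen} Royen, T. (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \textit{Far East J. Theor. Stat.}, \textbf{48}, 139--145.

\bibitem{SW} Shorack, G. R. \& Wellner, J. A. (1986) \textit{Empirical processes with applications to statistics}. Wiley, New York.

\bibitem{SP} Stepanova, N. \& Pavlenko, T. (2014) Goodness-of-fit tests based on sup-functionals of weighted empirical processes. arXiv:1406.0526.

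\bibitem{Strassen} Strassen, V. (1967) Almost sure behavior of sums of independent random variables and martingales. In: \textit{Proc. Fifth Berkeley Symp. Math. Statist. Prob.}, \textbf{2}, 315--343. Univ. California Press.

\bibitem{Tal} Talagrand, M. (1987) Regularity of Gaussian processes. \textit{Acta Math.}, \textbf{159}, 99--149.

\end{thebibliography}
\end{document}
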